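\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{definition}{Definition}
\newtheorem{mainresult}{Main Result}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The mean-field limit of a neural network with stochastic STDP\\
and the error of its Markovian closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spike-timing-dependent plasticity (STDP) ties each synapse to the spike trains
of the two neurons it joins. Helson, Tanr\'e and Veltz proposed a closed
McKean--Vlasov system for a large network of binary neurons with stochastic
STDP, taking the convergence of the network as a hypothesis. We prove
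convergence and identify the limit, for a bounded Lipschitz firing function,
measurable plasticity rules, and i.i.d.\ rows of bounded initial weights whose
empirical laws converge. For i.i.d.\ initial weights the rate is $N^{-1/2}$ on
bounded time intervals, even if the weights can grow without bound. With hard
bounds, nondegenerate firing and potentiation, and weak coupling, the rate is
uniform in time and the limit has a globally attracting equilibrium.
In general the limit is not the proposed system. That system is well posed, but
it is a Markovian approximation. For the firing and plasticity functions used
in its simulations, and nondegenerate i.i.d.\ initial data, its mean activity
is wrong at order $t^6$ as $t\to0$, with an explicit coefficient. For some
networks with two types of rows and unbounded weights, it predicts almost full
activity on long-time average while the true limit becomes almost silent.
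For i.i.d.\ initial weights, keeping the last $k$ spikes instead of the last
one gives an error that decays factorially in $k$ on bounded time intervals.
\end{abstract}

\maketitle

Synapses change with the timing of the spikes on their two sides
\cite{BiPoo}. A network of $N$ neurons with such a rule has $N^2$ weights,
which both drive the activity and are driven by it. Reduced descriptions have
mostly relied on slow learning \cite{Kempter,Helson17} or on phase
approximations of the rule \cite{Duchet}.

Helson, Tanr\'e and Veltz \cite{HTV} proposed a mean-field (MF) description
that needs neither. Their typical neuron carries its potential, the time since
its last spike, and the joint distribution $\xi$ of its incoming weights and of
the states of the presynaptic neurons. Their Main Result~1 is a closed
McKean--Vlasov system for this triplet. It is conditional: convergence to a
deterministic limit is assumed, one passage to the limit is conjectured, and
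uniqueness is left open.

Rigorous limits exist for neighbouring models. Bayraktar and Wu \cite{BW}
treated jump processes whose edges jump at their own Poisson times, with rates
that are bounded and linear in the local empirical measure. They obtained the
rate $N^{-1/2}$ on bounded time intervals and showed that the limit depends on
the past of the typical particle. Fournier and Zhou \cite{FZ} treated
diffusions with noisy weights, at rate $N^{-1/2}$ for a bounded interaction and
$N^{-1/2}e^{C\sqrt{\log N}}$ for an unbounded one, and named jump dynamics as a
possible extension. Limits for other adaptive networks are given in
\cite{Zhou,CD,CP}. Avitabile and MacLaurin \cite{AM} obtained an autonomous
limit when each edge sees only its source, and closures of the kinetic
hierarchy are discussed in \cite{Burger}. Estimates uniform in time are known
for averaging on fast networks \cite{Barre} and for particles with memory
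\cite{LeMeur}. These works do not decide whether the system of \cite{HTV} is
the limit of the network.

We settle this question. For a Lipschitz firing function and bounded initial
weights, we prove the convergence assumed in \cite{HTV}, with a rate, and give
the exact equation for $\xi$. Under hard bounds, nondegeneracy and weak
coupling, we make the estimate uniform in time. The exact equation differs from
the proposed one in a single coefficient. In \cite{HTV}, all presynaptic
neurons of the same age fire at the same rate, whatever their weight. In the
network, a neuron that has fired often has both depressed outgoing weights and
potentiated incoming ones, so its weight carries information about its rate. We
show that this correlation survives in the limit and changes the mean activity,
in some networks by almost the largest possible amount.

Section~\ref{sec:model} introduces the network and the two candidate limits.
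Section~\ref{sec:main} states the convergence results, and
Section~\ref{sec:comp} compares the closed system with the network. All proofs
are in the Supplemental Material (SM).

\section{Presentation of the model}\label{sec:model}

\subsection{Microscopic model}

The model is that of \cite{HTV}. Neuron $i\in\{1,\dots,N\}$ has a potential
$V^{i,N}_t\in\{0,1\}$ and an age $S^{i,N}_t\ge0$, which grows at unit speed.
The weight from $j$ to $i$ is $W^{ij,N}_t\in\Z$. The potential jumps from $1$
to $0$ at rate $\beta>0$. It jumps from $0$ to $1$ at rate $\alpha(I^{i,N}_t)$,
where
\[
 I^{i,N}_t=\frac1N\sum_jW^{ij,N}_tV^{j,N}_t .
\]
The second jump is a \emph{spike}, and it resets the age to $0$. Given
$p^\pm:\R^+\times\Z\to[0,1]$, define Markov kernels on $\Z$ by
\[
 K^\pm_s(w,\cdot)=p^\pm(s,w)\,\delta_{w\pm1}+(1-p^\pm(s,w))\,\delta_w .
\]
When $i$ spikes, $W^{ij,N}$ makes a step of $K^+_s$ and $W^{ji,N}$ makes a step
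of $K^-_s$, where $s$ is the age of $j$ just before the spike. All these steps
are independent. The diagonal weight receives both increments and never
affects the firing.

We write $\|\cdot\|$ for the total variation norm of a signed measure.

\begin{assumption}\label{A1}
There are an integer $w_*\ge1$ and random probability measures $\pi^i$ on
$\{-w_*,\dots,w_*\}$ with the following properties. The vectors
$(V_0^{i,N},S_0^{i,N},\pi^i,(W_0^{ij,N})_{j\le N})$, $i\le N$, are i.i.d., and
$|W_0^{ij,N}|\le w_*$. The law $\kappa$ of $(V_0^{i,N},S_0^{i,N},\pi^i)$ does
not depend on $N$. With $\pi^{i,N}=N^{-1}\sum_j\delta_{W_0^{ij,N}}$,
\[
 \varepsilon_N:=N^{-1/2}+\E\|\pi^{1,N}-\pi^1\|\longrightarrow0 .
\]
\end{assumption}

As in \cite{HTV}, the rows are i.i.d.\ and the entries of a row may be
dependent. If all the weights are i.i.d.\ with law $p_W$, then $\pi^i=p_W$ and
$\varepsilon_N=O(N^{-1/2})$. The ages need not have a density.

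\begin{assumption}\label{A2}
The function $\alpha:\R\to[\alpha_m,\alpha_M]$ is $L$-Lipschitz, with
$0\le\alpha_m\le\alpha_M<\infty$. The functions $p^\pm$ are Borel.
\end{assumption}

\subsection{Toward the macroscopic model}

\subsubsection{Auxiliary variables}

Following \cite{HTV}, let $E_m=\{0,1\}\times\R^+\times\Z$ and
$E=\{0,1\}\times\R^+\times\mathcal P(E_m)$, and put
\[
 \xi^{i,N}_t=\frac1N\sum_j\delta_{(V^{j,N}_t,S^{j,N}_t,W^{ij,N}_t)},\qquad
 X^{i,N}_t=(V^{i,N}_t,S^{i,N}_t,\xi^{i,N}_t),\qquad
 \mu^N=\frac1N\sum_i\delta_{X^{i,N}} .
\]
Then $I^{i,N}_t=I(\xi^{i,N}_t)$, where $I(\xi)=\int vw\,d\xi$.

To describe the limit we use one more variable. A \emph{history} $z$ consists
of an initial triplet $(V_0,S_0,\pi)$ and a c\`adl\`ag path $(V_t)$ in
$\{0,1\}$. It determines the age $S_t(z)$ and the number $n_t(z)$ of spikes in
$(0,t]$. A \emph{rate} is a predictable functional
$\lambda_t(z)\in[\alpha_m,\alpha_M]$. We denote by $P^\lambda$ the law of the
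history that starts from $\kappa$, jumps down at rate $\beta$ and jumps up at
rate $\lambda_t$.

Given a postsynaptic history $z$ and a presynaptic history $z'$, the weight
between them is a Markov chain. It starts from $\pi(z)$, steps with
$K^+_{S_{\tau-}(z')}$ at each spike $\tau$ of $z$, and steps with
$K^-_{S_{\tau-}(z)}$ at each spike $\tau$ of $z'$. In case of a tie, $K^+$ acts
first. Let $\omega_t(z,z')\in\mathcal P(\Z)$ be its law at time $t$. For a law
$Q$ on histories, set
\begin{equation}\label{eq:Xi}
 \Xi_t(z,Q)=\int\delta_{(V_t(z'),S_t(z'))}\otimes\omega_t(z,z')\,Q(dz'),\qquad
 J_t(z,Q)=I(\Xi_t(z,Q)),\qquad
 \Lambda^Q_t(z)=\alpha(J_{t-}(z,Q)).
\end{equation}

\begin{definition}\label{def:true}
A \emph{typical neuron} is a history $Z^*$ whose law $P^*$ satisfies
$P^*=P^{\lambda^*}$ with $\lambda^*=\Lambda^{P^*}$. We set
$\xi^*_t=\Xi_t(Z^*,P^*)$ and $X^*_t=(V_t(Z^*),S_t(Z^*),\xi^*_t)$, and we call
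$\mu^*$ the law of $X^*$.
\end{definition}

\subsubsection{The transport equation and its closure}

Let $\nu^+\xi(v,ds,\cdot)=\xi(v,ds,\cdot)K^+_s$. Fix a postsynaptic history,
with age $S_t$ and spike times $\tau$, and a bounded \emph{hazard}
$h_t(s,w)\ge0$. We consider the following equation for a flow of probability
measures on $E_m$:
\begin{equation}\label{eq:transport}
\begin{split}
 \langle\xi_t,\phi\rangle&=\langle\xi_0,\phi\rangle
 +\int_0^t\langle\xi_u,\mathcal L_u\phi\rangle\,du
 +\sum_{\tau\le t}\langle\nu^+\xi_{\tau-}-\xi_{\tau-},\phi\rangle,\\
 \mathcal L_u\phi&=\partial_s\phi+\beta v\,[\phi(0,s,w)-\phi(1,s,w)]
 +(1-v)\,h_u(s,w)\,[K^-_{S_u}\phi(1,0,\cdot)(w)-\phi(0,s,w)] .
\end{split}
\end{equation}
The test functions $\phi$ are bounded and $C^1$ in $s$ with bounded derivative.
The initial value is $\xi_0=\rho\otimes\pi$, where $\rho$ is the law of
$(V_0,S_0)$.

Points 4 and 5 of \cite[Main Result~1]{HTV} are the strong form of
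\eqref{eq:transport} with hazard
$\int\alpha(I(\xi'))\,\mu_t(0,s,d\xi')/\xi_t(0,s,\Z)$, where $\mu_t$ is the law
of $(V_t,S_t,\xi_t)$. Summing that equation over $w$ shows that
$\xi_t(\cdot,\cdot,\Z)$ is the law of $(V_t,S_t)$, as observed in \cite{HTV}.
Their hazard is therefore a conditional expectation.

\begin{definition}\label{def:closed}
The \emph{closed system} asks for a history started from $\kappa$, which jumps
down at rate $\beta$ and spikes at rate $\alpha(I(\xi_{t-}))$, where $\xi$
solves \eqref{eq:transport} with
\begin{equation}\label{eq:hclosed}
 h_t(s,w)=a_t(s):=\E\big[\alpha(I(\xi_t))\mid V_t=0,\ S_t=s\big].
\end{equation}
\end{definition}

\section{Main results}\label{sec:main}

Let $\mathcal D$ be the set of functions on $E_m$ that are bounded by $1$ and
$1$-Lipschitz in $s$.

\begin{mainresult}\label{MR1}
Assume \ref{A1} and \ref{A2}.
\begin{enumerate}
\item The law $P^*$ exists and is unique. The flow $\xi^*$ solves
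\eqref{eq:transport} with
\begin{equation}\label{eq:htrue}
 h_t(s,w)=\E\big[\lambda^*_t(Z')\mid V_t(Z')=0,\ S_t(Z')=s,\ W_t=w,\ Z^*\big].
\end{equation}
Here $Z'$ is an independent copy of $Z^*$, and $W$ is the weight from $Z'$ to
$Z^*$.
\item The network can be coupled with i.i.d.\ copies $X^{i,*}$ of $X^*$ so
that, for all $T>0$ and $\phi\in\mathcal D$,
\begin{equation}\label{eq:rate}
 \frac1N\sum_i\Big\{\Pb\big(\exists t\le T:V^{i,N}_t\ne V^{i,*}_t\big)
 +\E\sup_{t\le T}\big|\langle\xi^{i,N}_t-\xi^{i,*}_t,\phi\rangle\big|\Big\}
 \le C_T\,\varepsilon_N .
\end{equation}
The constant $C_T$ depends neither on $N$ nor on $\phi$.
\item The measure $\mu^N$ converges in probability to $\mu^*$ in
$\mathcal P(D_E[0,T])$, where $D_E[0,T]$ is the Skorokhod space.
\end{enumerate}
\end{mainresult}

The third point is Assumption S1 of \cite{HTV}. The order $N^{-1/2}$ in
\eqref{eq:rate} cannot be improved when $V_0$ is random, as $\phi=v$ and $t=0$
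show. No bound is imposed on the weights after time $0$.

For long times we need the synapses to forget their past.

\begin{assumption}\label{A3}
We have $\alpha_m>0$. There are integers $-w_*\le w_{\min}<w_{\max}\le w_*$
such that the initial weights and the supports of the $\pi^i$ lie in
$[w_{\min},w_{\max}]$, and $p^-(\cdot,w_{\min})=p^+(\cdot,w_{\max})=0$. There
are $\ell,p_0>0$ such that $p^+(s,w)\ge p_0$ for $s\le\ell$ and
$w_{\min}\le w<w_{\max}$. Finally, with $k_0=w_{\max}-w_{\min}$,
\begin{equation}\label{eq:weak}
 4Lw_*\ell<\eta:=e^{-2(\alpha_M+\beta)\ell}\,
 \frac{(\alpha_m\beta\ell^2)^{k_0+1}\,p_0^{k_0}}{(2k_0+2)!}.
\end{equation}
\end{assumption}

\begin{mainresult}\label{MR2}
Assume \ref{A1}, \ref{A2} and \ref{A3}. There are $C,c>0$ and
$\mu_\infty\in\mathcal P(E)$, none depending on $\kappa$, such that for all
$t\ge0$ and $N\ge2$,
\[
 \E\big|\langle\mu^N_t-\mu^*_t,\Psi\rangle\big|\le C\varepsilon_N,\qquad
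 \big|\langle\mu^*_t-\mu_\infty,\Psi\rangle\big|\le Ce^{-ct}.
\]
This holds for every $\Psi(v,s,\xi)=F(v,s,\langle\xi,\phi\rangle)$, where $F$
and $\phi$ are Borel and bounded by $1$, and $F$ is $1$-Lipschitz in its last
argument.
\end{mainresult}

In this regime, the limits $N\to\infty$ and $t\to\infty$ can be taken in
either order.

\section{Comparison of the closed system with the neural network}\label{sec:comp}

The hazards \eqref{eq:hclosed} and \eqref{eq:htrue} differ in what they
condition on. To measure the effect, we place the closed system in a hierarchy.
Count $-S_0$ as a spike time, and let $Y^k_t$ consist of $V_t$ and the ages of
the last $k$ spikes, or of all spikes if there are fewer than $k$. Thus
$Y^1_t=(V_t,S_t)$. For a rate $\lambda$, define its \emph{projection} by
\[
 (\Pi_k\lambda)_t=a_t(Y^k_{t-}),\qquad
 a_t(y)=\E^{P^\lambda}[\lambda_t\mid Y^k_t=y].
\]
We take a version of $a$ that is Borel in $(t,y)$ with values in
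$[\alpha_m,\alpha_M]$. A \emph{solution of depth $k$} is a pair $(P,\hat P)$
such that
\[
 \lambda=\Lambda^{\hat P},\qquad P=P^\lambda,\qquad \hat P=P^{\Pi_k\lambda}.
\]
In words, the neuron listens to a population whose firing depends only on $k$
ages. For laws on histories, let $\|P-Q\|_t$ be the supremum of
$|\int f\,d(P-Q)|$ over functions $f$ of the history up to time $t$ with
$|f|\le1+n_t$.

\begin{mainresult}\label{MR3}
Assume \ref{A1} and \ref{A2}. For each $k\ge1$ there is a unique solution
$(P_k,\hat P_k)$ of depth $k$. The closed system has a solution, unique in law,
given by $Z\sim P_1$ and $\xi_t=\Xi_t(Z,\hat P_1)$. If $\pi$ is deterministic,
then
\[
 \|P_k-P^*\|_T\le C_T\,\frac{(\alpha_MT)^k}{(k-1)!}\qquad\text{for all }k\ge1 .
\]
\end{mainresult}

We now compare mean activities. Let $m_t=P_1(V_t=1)$ be the prediction of the
closed system, and let $m^*_t=P^*(V_t=1)$. By Main Result~\ref{MR1}, $m^*_t$ is
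the limit in probability of $N^{-1}\sum_iV^{i,N}_t$.

\begin{mainresult}\label{MR4}
\leavevmode
\begin{enumerate}
\item Assume \ref{A1} and \ref{A2}, with $\pi=p_W$ deterministic,
$q:=\Pb(V_0=0)>0$, $\alpha_m>0$, $\alpha$ of class $C^1$, and $p^\pm$
continuous in $s$. Put
\[
 x_j=I\big((\nu^+)^j(\rho\otimes p_W)\big),\qquad \alpha_j=\alpha(x_j),\qquad
 \vartheta(s)=\sum_w\big(p_W(K^-_s)^2\big)(w)\,p^-(s,w).
\]
Then, as $t\to0$,
\begin{equation}\label{eq:t6}
 m_t-m^*_t=\frac{q\,\beta^2\alpha_0\alpha_1(\alpha_2-\alpha_1)\,\alpha'(x_0)\,
 \E[(1-V_0)\vartheta(S_0)]}{720}\;t^6+o(t^6).
\end{equation}
\item For every $\theta\in(0,1/10)$ there is a network satisfying \ref{A1} and
\ref{A2}, with smooth nondecreasing $\alpha$, constant $p^\pm$ and two types of
initial rows, for which
\[
 \limsup_{t\to\infty}m^*_t\le2\theta,\qquad
 \liminf_{t\to\infty}\frac1t\int_0^tm_u\,du\ge1-5\theta .
\]
\end{enumerate}
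\end{mainresult}

The simulations of \cite{HTV} use i.i.d.\ initial weights, a sigmoid with
$\alpha'>0$ and $\alpha_m>0$, and $p^\pm(s,w)=A_\pm e^{-s/\tau_\pm}$ between
two bounds on $w$, with $0<A_\pm<1$. Suppose that $0<q<1$ and that $p_W$
charges a weight strictly between the bounds. That weight stays put with
positive probability at each step. Hence $\vartheta>0$ and
\[
 x_2-x_1=\E\Big[V_0\sum_w(p_WK^+_{S_0})(w)\,p^+(S_0,w)\Big]>0 .
\]
The coefficient in \eqref{eq:t6} is then strictly positive, so \emph{the closed
system is not the limit of the network for these parameters}. Main Result~1 of
\cite{HTV} also assumes that the limit has a smooth density. This cannot
restore its conclusion, since a classical solution is a weak solution.

In the second point, a small group of neurons fires fast. This group makes up
most of the active population, and its strongly depressed synapses silence the
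other neurons. The closed system assigns the population's average past activity
to every active neuron, so it misses this inhibition.

\section{Discussion}

The derivation in \cite{HTV} identifies a presynaptic neuron by its age. This
is exact for finite $N$, because the ages are distinct there. In the limit, a
given age is shared by neurons with different histories. The weight and the
firing rate of such a neuron both depend on its history, and averaging them
separately loses their covariance. This happens at the step that \cite{HTV}
leaves as a conjecture because of a lack of continuity. The late onset in
\eqref{eq:t6} is consistent with the good numerical agreement reported there.

Our methods have classical sources. Main Result~\ref{MR1} uses Sznitman's
coupling \cite{Sznitman}, and the history-dependent form of the limit is the one
found for other models in \cite{BW,FZ}. What we add there is the treatment of
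spike-triggered updates and of unbounded weights, with no loss in the rate.
Main Result~\ref{MR2} uses Poisson embedding \cite{BM} and coupling from the
past \cite{PW}. The operator $\Pi_k$ is a Markovian projection
\cite{Gyongy,BC,CDR}. We know of no earlier version of Main
Results~\ref{MR2}--\ref{MR4} for this model.

Some restrictions remain. We require $\alpha$ to be Lipschitz, whereas
\cite{HTV} asks only for continuity but assumes convergence. Condition
\eqref{eq:weak} is a very weak coupling condition, and it does not cover the
simulations of \cite{HTV}. The large error in Main Result~\ref{MR4} uses
heterogeneous rows and weights without hard bounds, and it takes $N\to\infty$
before $t\to\infty$. We have not determined the long-time error of the closed
system for the simulated parameters.

\section{Conclusion}

Under \ref{A1} and \ref{A2}, the network with stochastic STDP has a unique MF
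limit, with hazard \eqref{eq:htrue}. The system of \cite{HTV} is a well-posed
approximation of this limit and is in general not exact. For i.i.d.\ initial
weights, it is the first member of a hierarchy that converges to the limit on
bounded time intervals.

\section*{Supplemental Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs}

\subsection{Preliminaries}

We build each neuron from two independent Poisson clocks. \emph{Down rings}
occur at rate $\beta$ and set $V=0$. \emph{Up rings} occur at rate $\alpha_M$,
and each carries an independent threshold, uniform on $[0,\alpha_M]$. An up
ring is \emph{accepted} if its threshold is at most the current rate, and it
then causes a spike if $V=0$. An up ring with threshold at most $\alpha_m$ is
always accepted, and we call it \emph{sure}. For a rate $\lambda$, this
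constructs a history of law $P^\lambda$, ring by ring. If $M_t$ counts the up
rings, then $n_t\le M_t$.

We use the compensation formula throughout: the expected sum of a predictable
function over the rings equals its expected integral against their intensity.
Left limits are omitted inside time integrals. Unless stated otherwise, $C$
depends only on $T$ and on the parameters of the model.

Let $\mathcal A$ be the set of laws on histories over $[0,T]$ under which $n_T$
is stochastically dominated by $M_T$. It is complete in total variation. Let
$|P-Q|_t$ be the total variation norm of $P-Q$ on histories up to time $t$.
Let $\varphi(x)=x\log(8/x)$, which is increasing on $[0,2]$.

\begin{lem}\label{lem:basic}
For rates $\lambda,\lambda'$, laws $Q,Q'\in\mathcal A$ and $t\le T$,
\begin{align}
 |P^\lambda-P^{\lambda'}|_t&\le2\int_0^t\E^{P^\lambda}|\lambda_u-\lambda'_u|\,du,
 \label{eq:a}\\
 \|P^\lambda-P^{\lambda'}\|_t&\le C\int_0^t
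 \E^{P^\lambda}\big[(1+n_u)(1-V_u)|\lambda_u-\lambda'_u|\big]\,du,\label{eq:b}\\
 |J_t(z,Q)-J_t(z,Q')|&\le C(1+n_t(z))\,\|Q-Q'\|_t,\label{eq:c}\\
 \|Q-Q'\|_t&\le C\varphi(|Q-Q'|_t).\label{eq:d}
\end{align}
\end{lem}

\begin{proof}
Build the two histories from the same initial triplet and the same clocks. They
first differ at the first up ring $\sigma$ at which $V_{\sigma-}=0$ and the
threshold lies between the two rates. Compensation gives \eqref{eq:a}. On
$\{\sigma\le t\}$, each history has at most $n_{\sigma-}+1+M_T-M_\sigma$ spikes
in $[0,T]$. Hence the left side of \eqref{eq:b} is at most
$2\E[(2+\alpha_MT+n_{\sigma-})\one_{\sigma\le t}]$, and compensation gives
\eqref{eq:b}.

The measure $\omega_t(z,z')$ is carried by $\{|w|\le w_*+n_t(z)+n_t(z')\}$,
which gives \eqref{eq:c}. Finally, with $x=|Q-Q'|_t$ and any $r>0$,
\[
 \|Q-Q'\|_t\le(1+r)x+2\E[(1+M_T)\one_{M_T>r}]\le(1+r)x+Ce^{-r}.
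\]
The choice $r=\log(8/x)$ gives \eqref{eq:d}.
\end{proof}

\begin{lem}\label{lem:proj}
The variable $Y^k_t$ has the same law under $P^\lambda$ and under
$P^{\Pi_k\lambda}$. Moreover,
\begin{equation}\label{eq:proj}
 |P^{\Pi_k\lambda}-P^{\Pi_k\lambda'}|_t\le
 C\int_0^t\E^{P^\lambda}|\lambda_u-\lambda'_u|\,du .
\end{equation}
\end{lem}

\begin{proof}
Write $Y=Y^k$, and let $y\oplus r$ be $y$ with all ages increased by $r$. For
bounded $f$,
\[
 f(Y_t)=f(Y_0\oplus t)+\sum_{u\le t}
 \big[f(Y_u\oplus(t-u))-f(Y_{u-}\oplus(t-u))\big].
\]
Take expectations and condition on $Y_u$. Under either law, the marginals
$\rho_u$ of $Y_u$ satisfy
\[
 \langle\rho_t,f\rangle=\langle\rho_0,f(\cdot\oplus t)\rangle
 +\int_0^t\big\langle\rho_u,\mathcal J_u[f(\cdot\oplus(t-u))]\big\rangle\,du,
\]
where $\mathcal J_u$ is the jump generator with rates $\beta$ and $a_u(y)$.
This operator is bounded, so Gronwall's lemma in total variation shows that the
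two flows coincide.

Let $a'$ and $\rho'$ correspond to $\lambda'$. The measure $a_u\rho_u$ is the
image of $\lambda_uP^\lambda$ under $Y_u$. Therefore
\[
 \int|a_u-a'_u|\,d\rho_u\le\|a_u\rho_u-a'_u\rho'_u\|+\alpha_M\|\rho_u-\rho'_u\|
 \le\E^{P^\lambda}|\lambda_u-\lambda'_u|+2\alpha_M|P^\lambda-P^{\lambda'}|_u .
\]
Two applications of \eqref{eq:a} give \eqref{eq:proj}. Taking
$\lambda'=\lambda$ shows that $P^{\Pi_k\lambda}$ does not depend on the version
of $a$.
\end{proof}

\subsection{The limit equations: Main Result \ref{MR1}, point 1, and Main Result \ref{MR3}}

\subsubsection{Existence and uniqueness}

Let $\Phi:\mathcal A\to\mathcal A$ be either $Q\mapsto P^{\Lambda^Q}$ or
$Q\mapsto P^{\Pi_k\Lambda^Q}$. Its fixed points are respectively the laws $P^*$
and $\hat P_k$. By \eqref{eq:a}, \eqref{eq:c}, \eqref{eq:d} and
\eqref{eq:proj},
\[
 |\Phi Q-\Phi Q'|_t\le C\int_0^t\varphi(|Q-Q'|_u)\,du .
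\]
Since $\int_0dx/\varphi(x)=\infty$, Osgood's lemma says that a measurable
function $y:[0,T]\to[0,2]$ with $y(t)\le C\int_0^t\varphi(y(u))\,du$ vanishes.
This gives uniqueness. By Fatou's lemma, it also applies to
$y(t)=\limsup_{j,j'\to\infty}|\Phi^jQ-\Phi^{j'}Q|_t$. The iterates are thus
Cauchy, and their limit is a fixed point. By uniqueness, the solutions for
different $T$ are consistent.

\subsubsection{Identification of the hazards}

Fix $z$. Let $Z'\sim P^\lambda$, and let $W$ be the weight from $Z'$ to $z$.
Almost surely $Z'$ does not jump at a spike time of $z$. Apply the compensation
formula to $\phi(V_t(Z'),S_t(Z'),W_t)$ and condition on this triplet. This
shows that $\Xi_t(z,P^\lambda)$ solves \eqref{eq:transport} with
\[
 h_t(s,w)=\E[\lambda_t(Z')\mid V_t(Z')=0,\ S_t(Z')=s,\ W_t=w].
\]
For $\lambda=\lambda^*$ we obtain \eqref{eq:htrue}. For
$\lambda_t=a_t(S_{t-})$ we obtain $h_t(s,w)=a_t(s)$.

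For a given bounded $h$, equation \eqref{eq:transport} has at most one
solution. Indeed, between spikes of $z$, the test functions
$\phi(v,s+t-u,w)$ remove the transport term, and Gronwall's lemma in total
variation applies as in Lemma~\ref{lem:proj}.

Now take a solution of the closed system, with hazard $a$, and let $\hat P$ be
the law with rate $a_t(S_{t-})$. By the two preceding paragraphs,
$\xi_t=\Xi_t(Z,\hat P)$. So $Z$ has rate $\lambda=\Lambda^{\hat P}$, and
\eqref{eq:hclosed} says that $\hat P=P^{\Pi_1\lambda}$. Hence
$(P^\lambda,\hat P)$ is the solution of depth $1$. Conversely, the solution of
depth $1$ solves the closed system by the same identities.

\subsubsection{Convergence of the hierarchy}

Write $(P,\hat P)=(P_k,\hat P_k)$ and $\lambda=\Lambda^{\hat P}$. Use
\eqref{eq:b}, insert $J_u(Z,P)$ between $J_u(Z,\hat P)$ and $J_u(Z,P^*)$, and
apply \eqref{eq:c} and Gronwall's lemma. This gives
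\begin{equation}\label{eq:comp}
 \|P-P^*\|_t\le C\int_0^t
 \E^P\big[(1+n_u)(1-V_u)\,|J_u(Z,P)-J_u(Z,\hat P)|\big]\,du .
\end{equation}
By \eqref{eq:c}, the right side is at most $C\|P-\hat P\|_t$.

Suppose that $\pi$ is deterministic. Then $\lambda_u$ depends only on $S_0$ and
on the spike times. The variable $Y^k_u$ determines whether $n_u<k$, and on
this event it determines $S_0$ and all the spike times. Hence
$\lambda_u=(\Pi_k\lambda)_u$ almost everywhere on $\{n_u<k\}$. By \eqref{eq:b},
\[
 \|P-\hat P\|_T\le C\,\E[(1+M_T)\one_{M_T\ge k}]
 \le C\,\frac{(\alpha_MT)^k}{(k-1)!},
\]
with $C$ independent of $k$. This proves Main Result~\ref{MR3}.\qed

\subsection{Convergence of the network: Main Result \ref{MR1}, points 2 and 3}

\subsubsection{The coupling}

Give the neurons independent clocks. Each up ring of neuron $i$ also carries
independent uniform marks $(U^+_j,U^-_j)_{j\le N}$. If the ring causes a spike,
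then $W^{ij}$ increases when $U^+_j\le p^+(S^j,W^{ij})$, and $W^{ji}$ decreases
when $U^-_j\le p^-(S^j,W^{ji})$. This constructs the network.

From $(V_0^{i,N},S_0^{i,N},\pi^i)$ and the clocks of $i$, construct $Z^{i,*}$
with rate $\lambda^*$. These histories are i.i.d.\ with law $P^*$, and they
define the $X^{i,*}$. From $W^{ij,N}_0$, the histories $Z^{i,*},Z^{j,*}$ and
the same marks, construct weights $W^{ij,*}$. Put
\[
 \tilde\xi^i_t=\frac1N\sum_j\delta_{(V^{j,*}_t,S^{j,*}_t,W^{ij,*}_t)},\qquad
 B_i=1+w_*+M^i_T .
\]
On $[0,T]$, both versions of $W^{ij}$ are bounded by $B_iB_j$ in absolute
value.

\begin{lem}\label{lem:sample}
For Borel $\phi$ with $|\phi|\le1$ and all $t\ge0$, we have
$\E|\langle\tilde\xi^i_t-\xi^{i,*}_t,\phi\rangle|\le3\varepsilon_N$. For
$t\le T$ and $\phi\in\mathcal D$,
\[
 \E\big[B_i|I(\tilde\xi^i_t)-I(\xi^{i,*}_t)|\big]\le C\varepsilon_N,\qquad
 \E\sup_{t\le T}|\langle\tilde\xi^i_t-\xi^{i,*}_t,\phi\rangle|\le C\varepsilon_N .
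\]
\end{lem}

\begin{proof}
Condition on the initial vector of $i$ and on its rings and thresholds, but not
on its marks. The processes $(V^{j,*},S^{j,*},W^{ij,*})$, $j\ne i$, are then
independent. The $j$th one has marginals $\Xi_t(Z^{i,*},P^*)$ with $\pi^i$
replaced by $\delta_{W_0^{ij,N}}$. This expression is linear in the initial law
of the weight. So the conditional mean of $\langle\tilde\xi^i_t,\phi\rangle$ is
within $\|\pi^{i,N}-\pi^i\|+2/N$ of $\langle\xi^{i,*}_t,\phi\rangle$, for all
$t$, where $2/N$ accounts for the diagonal term. The conditional variance of
the off-diagonal sum is at most $1/N$. This proves the first bound.

For the function $vw$, the same argument gives the conditional bound
$CB_i(N^{-1/2}+\|\pi^{i,N}-\pi^i\|)$. As $B_i$ is independent of the initial
data, the second bound follows.

For the third bound we use the following inequality. If $F_j$ are independent
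c\`adl\`ag processes on $[0,T]$, and $b_j$ is $|F_j(0)|$ plus the total
variation of $F_j$, then
\begin{equation}\label{eq:BV}
 \E\sup_{t\le T}\Big|\sum_j(F_j(t)-\E F_j(t))\Big|
 \le4\Big(\sum_j\E b_j^2\Big)^{1/2}.
\end{equation}
To prove it, symmetrise with independent signs $\epsilon_j$, at the cost of a
factor $2$. Given the paths, write $F_j(t)=b_j\E'[\zeta_j\one_{T_j\le t}]$.
Here $T_j$ is drawn from the normalised variation measure of $F_j$, including
an atom at $0$ for $F_j(0)$, and $\zeta_j=\pm1$ is the corresponding sign. Move
$\E'$ outside the supremum and order the $T_j$. The sums
$\sum_j\epsilon_j\zeta_jb_j\one_{T_j\le t}$ are then partial sums of a
martingale, and Doob's $L^2$ inequality gives the other factor $2$.

Apply \eqref{eq:BV} conditionally to
$F_j(t)=\phi(V^{j,*}_t,S^{j,*}_t,W^{ij,*}_t)$, $j\ne i$. Here $b_j$ is at most
$1+T$ plus twice the number of rings of $i$ and $j$ in $[0,T]$.
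\end{proof}

\subsubsection{The Gronwall estimate}

Let $\sigma_i$ be the first time at which $V^{i,N}\ne V^{i,*}$, and put
$\Delta_t=N^{-1}\sum_iB_i\one_{\sigma_i\le t}$. Before
$\sigma_i\wedge\sigma_j$, the two versions of $(V^j,S^j,W^{ij})$ coincide. So
on $\{\sigma_i>u\}$ we have $|I^{i,N}_u-I(\tilde\xi^i_u)|\le2B_i\Delta_u$.

On $\{\sigma_i\le T\}$, the conditional mean of $B_i$ at time $\sigma_i$ is at
most $2+w_*+M^i_{\sigma_i-}+\alpha_MT$. Compensation and
Lemma~\ref{lem:sample} give
\[
 \E[B_i\one_{\sigma_i\le t}]
 \le C\int_0^t\E\big[B_i\one_{\sigma_i>u}|I^{i,N}_u-I(\xi^{i,*}_u)|\big]\,du
 \le C\int_0^t\big(\E[B_i^2\Delta_u]+\varepsilon_N\big)\,du .
\]
We average over $i$ before separating the two factors. The variable
$A=N^{-1}\sum_iB_i^2$ is a mean of i.i.d.\ terms, and $\E\Delta_u^2\le C$.
Hence
\[
 \E[A\Delta_u]\le\E A\;\E\Delta_u+(\operatorname{Var}A)^{1/2}(\E\Delta_u^2)^{1/2}
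 \le C\,\E\Delta_u+CN^{-1/2}.
\]
Gronwall's lemma yields $\E\Delta_T\le C\varepsilon_N$. Since
$\sup_{t\le T}\|\xi^{i,N}_t-\tilde\xi^i_t\|\le2(\one_{\sigma_i\le T}+\Delta_T)$,
Lemma~\ref{lem:sample} gives \eqref{eq:rate}.

Finally, metrise $\mathcal P(E_m)$ by
$\sum_l2^{-l}|\langle\xi-\xi',\phi_l\rangle|$, with a convergence-determining
sequence $\phi_l\in\mathcal D$. Give $E$ a corresponding bounded metric. By
\eqref{eq:rate}, the average uniform distance between $X^{i,N}$ and $X^{i,*}$
tends to $0$ in mean. The uniform distance dominates the Skorokhod distance,
and $N^{-1}\sum_i\delta_{X^{i,*}}\to\mu^*$ by the law of large numbers. This
proves Main Result~\ref{MR1}.\qed

\subsection{Long times: Main Result \ref{MR2}}

In this subsection, constants do not depend on time or on $\kappa$. For
$i\ne j$, let $R^{ij}=(V^i,S^i,V^j,S^j,W^{ij})$. Put
$G(r)=(1-\eta)^{\lfloor r/\ell\rfloor}$, so that $\int_0^\infty G=\ell/\eta$.

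\begin{lem}\label{lem:forget}
Let two versions $R,\tilde R$ of $R^{ij}$ be driven by the same clocks and
marks, with weights in $[w_{\min},w_{\max}]$. Suppose that their predictable
firing rates $\lambda^l,\tilde\lambda^l$, $l\in\{i,j\}$, take values in
$[\alpha_m,\alpha_M]$. Then
\[
 \Pb(R_t\ne\tilde R_t)\le G(t)\,\Pb(R_0\ne\tilde R_0)
 +\sum_{l\in\{i,j\}}\int_0^tG(t-u)\,\E|\lambda^l_u-\tilde\lambda^l_u|\,du .
\]
\end{lem}

\begin{proof}
Call an interval of length $\ell$ a \emph{reset} if the rings of $i$ and $j$ in
it are exactly the following, in this order. First come a down ring and a sure
ring of $j$. Then come $k_0$ pairs, each made of a down ring of $i$ and a sure
ring of $i$ with $U^+_j\le p_0$. An interval is a reset with probability
$\eta$. During a reset, $j$ spikes once, and then $i$ spikes $k_0$ times while
$S^j\le\ell$. At its end $W^{ij}=w_{\max}$, both potentials equal $1$, and both
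ages are determined by the rings. So $R=\tilde R$ at that time.

Call an up ring of $i$ or $j$ a \emph{conflict} if it is accepted in one
version only. Equality of $R$ and $\tilde R$ can be lost only at a conflict.
Hence, if $R_t\ne\tilde R_t$, there is a time $u\le t$ with two properties.
First, either $u$ is a conflict, or $u=0$ and $R_0\ne\tilde R_0$. Second, none
of the intervals $(u,u+\ell],(u+\ell,u+2\ell],\dots$ contained in $(u,t]$ is a
reset. Given the past at $u$, the second property has probability $G(t-u)$.
Sum over the conflicts and use compensation.
\end{proof}

\subsubsection{Uniform convergence}

Apply the lemma to the network and to the starred system, which have the same
initial values. Let $e(t)=\max_{i\ne j}\Pb(R^{ij,N}_t\ne R^{ij,*}_t)$. Since
all the weights are bounded by $w_*$, the first bound of Lemma~\ref{lem:sample}
gives
\[
 \E|I^{i,N}_t-I(\xi^{i,*}_t)|\le2w_*e(t)+C\varepsilon_N .
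\]
Therefore $\sup e\le(4Lw_*\ell/\eta)\sup e+C\varepsilon_N$. By
\eqref{eq:weak}, $\sup e\le C\varepsilon_N$. Using Lemma~\ref{lem:sample}
again, we get $\E|\Psi(X^{i,N}_t)-\Psi(X^{i,*}_t)|\le C\varepsilon_N$. The
$X^{i,*}_t$ are i.i.d., so the first estimate of Main Result~\ref{MR2} follows.

\subsubsection{The equilibrium}

Take clocks on the whole time axis for two neurons, labelled $1$ and $2$. Start
them at time $-r$ as independent typical neurons with initial law $\kappa$, and
draw $W^{12}$ from $\pi^1$. Call $X^{r,\kappa}$ the state of neuron $1$. Thus
$X^{r,\kappa}_0$ has law $\mu^*_r$.

Compare this construction with a second one, with parameters $r'\ge r$ and
$\kappa'$, independent initial data, and the same clocks and marks. Let $e(t)$
be the probability that the two versions of $R^{12}_t$ differ. Condition on the
two initial triplets of neuron $1$ and on its rings and thresholds. Then
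$\xi_t$ and $\xi'_t$ are the conditional laws of the two versions of
$(V^2_t,S^2_t,W^{12}_t)$. Hence $\E\|\xi_t-\xi'_t\|\le2e(t)$. The two rates of
neuron $1$ therefore differ by at most $2Lw_*e(t)$ in mean, and by symmetry so
do those of neuron $2$. Lemma~\ref{lem:forget} gives, for $t\ge-r$,
\[
 e(t)\le G(t+r)+4Lw_*\int_{-r}^tG(t-u)\,e(u)\,du .
\]
By \eqref{eq:weak}, we can choose $c>0$ such that $e^{cu}G(u)$ is bounded and
$4Lw_*\int_0^\infty e^{cu}G(u)\,du<1$. Multiplying by $e^{c(t+r)}$ and taking
the supremum over $[-r,0]$ gives $e(0)\le Ce^{-cr}$.

Consider the complete metric $\one_{(v,s)\ne(v',s')}+\|\xi-\xi'\|$ on $E$. The
expected distance between $X^{r,\kappa}_0$ and $X^{r',\kappa'}_0$ is at most
$Ce^{-cr}$. So $X_0^{r,\kappa}$ converges almost surely along integer $r$, to a
limit that does not depend on $\kappa$. For every real $r\ge0$, its expected
distance to this limit is at most $Ce^{-cr}$. Let $\mu_\infty$ be the law of
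the limit. Since $\Psi$ is $2$-Lipschitz for this metric, the second estimate
follows.\qed

\subsection{The error at small times: Main Result \ref{MR4}, point 1}

Write $(P,\hat P)=(P_1,\hat P_1)$, with rates $\lambda=\Lambda^{\hat P}$ and
$a_t(S_{t-})$. Expectations are taken under $P$. Put
$c_0=q\beta^2\alpha_0\alpha_1(\alpha_2-\alpha_1)$.

\subsubsection{Rates and probabilities at small times}

Fix $j$, and let $Q\in\{P,\hat P\}$. As $t\to0$,
\begin{equation}\label{eq:xj}
 J_t(z,Q)=x_j+o(1)\quad\text{uniformly over }z\text{ with }n_t(z)=j .
\end{equation}
Indeed, the presynaptic histories that jump in $[0,t]$ contribute $O(t)$. For
the others, the weight has law $p_WK^+_{S'_0+\tau_1}\cdots K^+_{S'_0+\tau_j}$,
where $S_0'$ is the initial presynaptic age and the $\tau_l\le t$ are the
spikes of $z$. Continuity of $p^+$ and dominated convergence give
\eqref{eq:xj}. Thus $\lambda_u=\alpha_j+o(1)$ on $\{n_{u-}=j\}$.

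The density of a given sequence of jumps in $[0,u]$ is the product of their
rates, times a survival factor $1-O(u)$. A history with $V_u=0$ and $n_u=j$ has
$2j$ jumps if $V_0=0$, and $2j+1$ jumps otherwise. Hence
\begin{equation}\label{eq:probs}
\begin{split}
 \E[(1+n_u)^2\one_{V_u=0,\,n_u\ge j}]&=O(u^{2j}),\\
 P(V_u=0,\,n_u=2)&=q\beta^2\alpha_0\alpha_1\frac{u^4}{24}+o(u^4).
\end{split}
\end{equation}
For $s<u$, the density of $S_u$ at $s$ on $\{V_u=0,n_u=1\}$ is at least a
positive constant times $s$. To see this, start from $V_0=0$, spike at $u-s$,
and jump down in the remaining time. On $\{V_u=0,n_u\ge2\}$, this density is at
most
\[
 P(V_{u-s}=0,\,n_{u-s}\ge1)\,\alpha_M\beta s\le Cu^2s .
\]
It follows that $a_u(s)=\alpha_1+o(1)$, uniformly over almost all $s<u$. On
$\{n_u=0\}$ we have $\lambda_u=a_u(S_u)$, because $S_u$ determines $S_0$. By
\eqref{eq:b} and \eqref{eq:probs},
\begin{equation}\label{eq:o3}
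 \|P-\hat P\|_t=o(t^3).
\end{equation}

\subsubsection{The current of a silent neuron}

Let $z$ have initial age $s_0$ and no spike in $[0,t]$. We claim that
\begin{equation}\label{eq:silent}
 J_t(z,P)-J_t(z,\hat P)=-c_0\,\vartheta(s_0)\frac{t^5}{120}+o(t^5)
\end{equation}
for each $s_0$, and that the left side is $O(t^5)$ uniformly in $s_0$.

In this step, $V,S,n,\lambda$ refer to the presynaptic neuron, and $W$ is its
weight onto $z$. Under $\hat P$, the triplet $(V,S,W)$ is Markov. Let
$f_u(v,s,w)$ be the expectation of $V_tW_t$ for this Markov process started
from $(v,s,w)$ at time $u$. Then $f_u=vw+O(t(1+|w|))$. Along the lines
$s-u=\text{const}$, $f$ is Lipschitz and solves the backward Kolmogorov
equation. The compensation formula for $f_u(V_u,S_u,W_u)$ under $P$ therefore
gives
\begin{equation}\label{eq:duh}
 J_t(z,P)-J_t(z,\hat P)=\int_0^t
 \E\big[(1-V_u)(\lambda_u-a_u(S_u))\,\gamma_u\big]\,du .
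\end{equation}
Here $\gamma_u=\sum_w\omega_u(z,Z)(w)\,g_u(S_u,w)$, with $Z$ the presynaptic
history, and
\[
 g_u(s,w)=K^-_{s_0+u}f_u(1,0,\cdot)(w)-f_u(0,s,w)
 =w-p^-(s_0+u,w)+O(t(1+|w|)).
\]

On $\{n_u\le1\}$ we have $\gamma_u=\bar\gamma_u(S_u)$, where $\bar\gamma_u(s)$
is the mean of $g_u(s,\cdot)$ under $p_W$ if $s\ge u$, and under
$p_WK^-_{s_0+u-s}$ if $s<u$. By the definition of $a$,
\[
 \E[(1-V_u)(\lambda_u-a_u(S_u))\,\bar\gamma_u(S_u)]=0 .
\]
So in \eqref{eq:duh} we may replace $\gamma_u$ by
$(\gamma_u-\bar\gamma_u(S_u))\one_{n_u\ge2}$. This quantity is bounded by
$C(1+n_u)$, and \eqref{eq:probs} gives the uniform bound $O(t^5)$.

The event $\{n_u\ge3\}$ contributes $O(u^6)$ to the integrand. On
$\{V_u=0,n_u=2\}$ we have $\lambda_u-a_u(S_u)=\alpha_2-\alpha_1+o(1)$. On the
same event, by continuity of $p^-$, $\gamma_u$ tends uniformly to the mean of
$p_W(K^-_{s_0})^3$, and $\bar\gamma_u(S_u)$ tends uniformly to the mean of
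$p_W(K^-_{s_0})^2$. The difference of these means is $-\vartheta(s_0)$. With
\eqref{eq:probs}, this proves \eqref{eq:silent}.

\subsubsection{The mean activity}

For postsynaptic histories that have spiked, \eqref{eq:c}, \eqref{eq:probs} and
\eqref{eq:o3} give
\begin{equation}\label{eq:nonsilent}
 \E\big[(1+n_u)(1-V_u)\one_{n_u\ge1}|J_u(Z,P)-J_u(Z,\hat P)|\big]
 =O(u^2)\,o(u^3)=o(u^5).
\end{equation}
Together with the uniform bound for silent histories, \eqref{eq:comp} yields
$\|P-P^*\|_t=O(t^6)$.

We have $m_t=m_0+\int_0^t\E[(1-V_u)\lambda_u-\beta V_u]\,du$, and the same
identity holds for $m^*$ with $P^*$ and $\lambda^*$. Replace $P^*$ by $P$, both
in the expectation and, using \eqref{eq:c}, in $\lambda^*$. This gives
\[
 m^*_t-m_t=\int_0^t
 \E\big[(1-V_u)\{\alpha(J_u(Z,P))-\alpha(J_u(Z,\hat P))\}\big]\,du+O(t^7).
\]
By \eqref{eq:nonsilent}, the event $\{n_u\ge1\}$ contributes $o(u^5)$ to the
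integrand. On $\{n_u=0\}$, both currents are $x_0+o(1)$ by \eqref{eq:xj}. By
the mean value theorem, \eqref{eq:silent} and dominated convergence, the
integrand equals
\[
 -c_0\,\alpha'(x_0)\,\E[(1-V_0)\vartheta(S_0)]\,\frac{u^5}{120}+o(u^5).
\]
Integration gives \eqref{eq:t6}.\qed

\subsection{The error at large times: Main Result \ref{MR4}, point 2}

\subsubsection{The network}

Take $\beta=1$, $\underline r=\theta^2$ and $\overline r=1-\theta$. Set
$\alpha_m=\underline r/(1-\underline r)$ and
$\alpha_M=\overline r/(1-\overline r)$. Let $\alpha$ be smooth and
nondecreasing, equal to $\alpha_m$ on $(-\infty,-1]$ and to $\alpha_M$ on
$[1,\infty)$. Let
\[
 p^+\equiv1,\qquad p^-\equiv p:=\frac{\theta^2}{1-5\theta}<1 .
\]
All neurons start with $V_0=1$, and $S_0$ has any fixed law. Each initial row
is constant. Its value $W$ is $w_*$ with probability $\theta$ and $-w_*$
otherwise, so $\pi=\delta_W$. The integer $w_*$ is chosen below. For this
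network,
\[
 J_t(z,Q)=Q(V_t=1)\,\big(W+n_t(z)-p\,b^Q_t\big),\qquad
 b^Q_t=\E^Q[n_t\mid V_t=1].
\]

Let $\underline Z$ and $\overline Z$ be built on the same clocks as a given
neuron, with constant rates $\alpha_m$ and $\alpha_M$. Accepting more up rings
can only increase $V_t$ and $n_t$, because $n_t$ counts the down rings that are
followed by an accepted ring before the next down ring and by time $t$. So, for
any rate,
\[
 \underline V_t\le V_t\le\overline V_t,\qquad
 \underline n_t\le n_t\le\overline n_t .
\]
The two bounding neurons are two-state Markov chains. They satisfy
$\underline r\le\E\underline V_t\le\underline r+e^{-t}$ and
$\E\overline V_t\ge\overline r$. Also $\underline n_t/t\to\underline r$ and
$\overline n_t/t\to\overline r$, almost surely and in $L^1$.

In particular, $Q(V_t=1)\ge\underline r$ whenever $Q$ is the law associated
with a rate. A neuron with rate $\Lambda^Q$ therefore fires at rate $\alpha_M$
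when $W+n_{t-}-pb^Q_t\ge1/\underline r$, and at rate $\alpha_m$ when
$W+n_{t-}-pb^Q_t\le-1/\underline r$.

\subsubsection{The true limit}

Here $Z\sim P^*$ and $b=b^{P^*}$. The function $b$ is continuous and $b_0=0$.
Let $\chi(t)=\E|\overline n_t-\overline rt|$. It is continuous, is $o(t)$, and
does not depend on $w_*$. Since
$\E[n_tV_t]\le\E[\overline n_tV_t]\le\overline rt\,m^*_t+\chi(t)$, we have
$b_t\le\overline rt+\chi(t)/\underline r$.

As $p<1$, for large $w_*$ the event
\[
 \overline H=\big\{w_*+\overline n_t-p(\overline rt+\chi(t)/\underline r)
 \ge1/\underline r\ \text{ for all }t\big\}
\]
has probability at least $1-\theta^2$. On $\overline H\cap\{W=w_*\}$, induction
over the rings shows that $Z=\overline Z$. The clocks are independent of $W$,
so
\begin{equation}\label{eq:lower}
 \E[n_tV_t]\ge\theta\,\E[\overline n_t\overline V_t\one_{\overline H}]
 \ge\theta\big(\overline r(\overline r-\theta^2)t-\chi(t)\big)
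 \ge\theta\big((1-2\theta)t-\chi(t)\big).
\end{equation}
Since $(1-2\theta)/(1+2\theta)>1-4\theta$, there is $R>0$, independent of
$w_*$, such that
\begin{equation}\label{eq:R}
 \frac{\theta((1-2\theta)t-\chi(t))}{\theta+2\theta^2+e^{-t}}>(1-4\theta)t-R
 \qquad\text{for all }t\ge0 .
\end{equation}
Since $p(1-4\theta)>\underline r$, we can take $w_*$ so large that the event
\[
 \underline H=\big\{-w_*+\underline n_t-p((1-4\theta)t-R)
 \le-1/\underline r\ \text{ for all }t\big\}
\]
also has probability at least $1-\theta^2$.

Let $t_1$ be the first time at which $b_t=(1-4\theta)t-R$. Up to $t_1$, we have
$Z=\underline Z$ on $\underline H\cap\{W=-w_*\}$. Hence, for $t\le t_1$,
\[
 m^*_t\le\theta+\theta^2+\E\underline V_t\le\theta+2\theta^2+e^{-t}.
\]
If $t_1$ were finite, this bound with \eqref{eq:lower} and \eqref{eq:R} would
give $b_{t_1}>(1-4\theta)t_1-R$, a contradiction. So $t_1=\infty$, and
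$\limsup m^*_t\le\theta+2\theta^2\le2\theta$.

\subsubsection{The closed system}

Constants in this step do not depend on time. Under $\hat P=\hat P_1$, the pair
$(V,S)$ is Markov, and $\hat P(V_t=1)=m_t$ by Lemma~\ref{lem:proj}. Two copies
driven by the same clocks merge as soon as a down ring is directly followed by
a sure ring. Hence, with $\mathcal F_u$ the past up to time $u$,
\[
 |\E^{\hat P}[V_t\mid\mathcal F_u]-m_t|\le Ce^{-c(t-u)}
\]
for some $c>0$. Splitting $n_t$ into increments over intervals of length at
most $1$, we obtain $|\E^{\hat P}[n_tV_t]-m_t\E^{\hat P}n_t|\le C$.

Put $A_t=\int_0^tm_u\,du$. Counting up and down jumps gives
$\E^{\hat P}n_t=m_t-1+A_t\le A_t$. Therefore $b^{\hat P}_t\le A_t+C$.

Fix $0<\varrho<1-5\theta=\underline r/p$. At a time $t$ with
$A_t\le\varrho t$, the probability under $P_1$ that the rate differs from
$\alpha_M$ is at most
\[
 \psi(t):=\Pb(\underline n_t<p\varrho t+C'),
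\]
where $C'$ is a constant. Since $p\varrho<\underline r$, we have
$\psi(t)\to0$. At almost every such time,
$m'_t\ge\alpha_M(1-m_t)-m_t-\alpha_M\psi(t)$, and so
\[
 m_t\ge\overline r-\frac{m'_t}{1+\alpha_M}-\psi(t).
\]
Integrate from the last time $t_0\le t$ at which $A_{t_0}\ge\varrho t_0$. Such
a time exists because $A_0=0$. As $\overline r>\varrho$,
\[
 A_t\ge\varrho t_0+\overline r(t-t_0)-1-\int_0^t\psi(u)\,du\ge\varrho t-o(t).
\]
Letting $\varrho\uparrow1-5\theta$ completes the proof.\qed

\end{document}
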